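\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{O_f^{\mathrm{comp}}}

\title[Quasi-convex optimization by comparisons: a short proof]{On the complexity of quasi-convex smooth optimization by comparisons: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A comparison oracle reveals only which of two points has the larger objective value. Gasnikov et al.\ showed that $\mathcal{O}\left((nD^2/\varepsilon^2)\log(nD/\varepsilon)\right)$ such queries suffice to minimize a smooth strictly quasi-convex function $f$ on $\R^n$ to accuracy $\varepsilon$, where $D$ bounds the distance from the iterates to a minimizer. We give a short self-contained proof of this bound, gradient estimation included. A small segment along the sign vector of the gradient serves as a ruler, on which the $n$ values $f(x+re_i)$ are located by an error-free binary search. This gives a two-line estimator with no pivot search, no rotations and no randomness. Each step then lowers the squared distance to the minimizer by $\varepsilon^2/4$, so $D$ only has to bound the initial distance. We also show how the argument applies to the original algorithm.
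\end{abstract}

\maketitle

\section{Introduction}

In learning from preferences, and in many black-box problems, one can tell which of two candidates is better without being able to evaluate either. Methods that need only this information go back to direct search \cite{NM}. More recent ones come with complexity bounds for smooth objectives, see for example \cite{BGR,KNT,ZL}.

Quasi-convex functions suit this model well, since normalized gradient descent minimizes them in $\mathcal{O}(D^2/\varepsilon^2)$ steps using gradient directions alone \cite{N84,HLS}. Gasnikov et al.\ \cite[Theorem 4.4]{G} combined that method with the direction estimator of Zhang and Li \cite{ZL} and obtained a deterministic algorithm with $\mathcal{O}\left((nD^2/\varepsilon^2)\log(nD/\varepsilon)\right)$ queries. Their proof consists of a regret bound for decreasing step sizes and of the theorem of \cite{ZL} on the estimator, which is quoted without proof.

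The estimator is the substantial part, and several constructions with nearly linear cost in $n$ are known. The one in \cite{ZL} has three stages: it finds the signs of the partial derivatives, selects a nearly largest one by a tournament, and bisects for the ratios of the others to this pivot. Each stage uses inexact tests for the sign of a directional derivative, a device from \cite{KNT}, and their errors have to be followed through all three. The routine of Richt\'arik and Mahran \cite[Lemma 3.2]{RM} has the same stages. Tao et al.\ \cite{T} reach accuracy $\delta$ with $\mathcal{O}(n\log(1/\delta))$ queries and probability $2/3$. They take the sign vector in a random orthonormal frame as a reference direction, change the basis, and run a doubling search before each bisection. Scheinberg and Xiong \cite{SX} use planar bisections to build $n-1$ nearly tangent directions, and pass to their orthogonal complement. With a constant step and $D$ the initial distance, they obtain $\widetilde{\mathcal{O}}(nD^2/\varepsilon^2)$ queries for convex preference relations, under regularity and growth conditions.

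In this paper we prove the bound of \cite{G} from one observation. If $g$ is a unit vector and $s$ is its vector of signs, then
\[
|g_i|\le 1\le\langle g,s\rangle\le\sqrt n\qquad(i=1,\dots,n).
\]
When $g$ is the gradient direction at $x$ and $r$ is small, every value $f(x+re_i)$ therefore lies between $f(x-2rs)$ and $f(x+2rs)$. We locate these values on the segment by binary search, and their positions form a vector nearly proportional to $g$. No pivot, change of basis or doubling search is needed. The search maintains an exact inequality between function values, so there are no errors to follow through it. A one-step distance inequality then replaces the regret bound. The complete proof consists of Lemma~\ref{lem:ruler}, Lemma~\ref{lem:step} and Theorem~\ref{thm:main}.

Several ingredients are borrowed. Bisection for ratios of derivatives comes from \cite{ZL}. The closest idea to ours is the random sign vector of \cite{T}; our point is that the sign vector in the standard basis always suffices for the present bound and supplies the search interval at once. Measuring a point by the position of an equally good point on a diagonal is Wold's construction of a utility function, see \cite{BM}. The distance argument is the classical one for normalized gradient descent, as in \cite{HLS}.

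Three sections follow. Sect.~\ref{sec:basics} fixes the definitions. Sect.~\ref{sec:ruler} presents the estimator. In Sect.~\ref{sec:main} we prove the complexity bound, and then, as a separate statement, verify it for the particular algorithm of \cite{G}.

\section{Basic notions and definitions}\label{sec:basics}

The norm $\|\cdot\|$ is Euclidean, as it is in the proofs of \cite{G,ZL}, and $e_1,\dots,e_n$ is the standard basis. We minimize a function $f:\R^n\to\R$ that attains its least value at a point $x_*$ and is $L$-smooth, that is, $\nabla f$ is Lipschitz with a known constant $L>0$. Integration along a segment gives the usual inequality
\begin{equation}\label{eq:taylor}
|f(x+v)-f(x)-\langle\nabla f(x),v\rangle|\le\frac L2\|v\|^2\qquad(x,v\in\R^n).
\end{equation}

\begin{definition}[Quasi-convexity]
The function $f$ is \emph{quasi-convex} if $f(y)\le f(x)$ implies $\langle\nabla f(x),y-x\rangle\le0$. It is \emph{strictly quasi-convex} if, in addition, each of its stationary points is a global minimizer.
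\end{definition}

Accuracy is measured as in \cite{G}. If $\nabla f(x)\ne0$, put
\[
g(x)=\frac{\nabla f(x)}{\|\nabla f(x)\|},\qquad v_f(x,x_*)=\langle g(x),x-x_*\rangle ,
\]
and otherwise put $v_f(x,x_*)=0$.

Strict quasi-convexity serves only to make this measure meaningful: it ensures that $v_f(x,x_*)\le\varepsilon$ implies $f(x)\le\max_{\|y-x_*\|\le\varepsilon}f(y)$. Indeed, a stationary $x$ is optimal. For any other $x$ and any $t>\varepsilon$, the point $y=x_*+tg(x)$ has $\langle g(x),y-x\rangle>0$, so $f(y)>f(x)$, and we let $t\downarrow\varepsilon$.

\begin{definition}[Comparison oracle \cite{ZL}]
A query at a pair $(x,y)$ returns a sign $\Oc(x,y)\in\{-1,1\}$ such that $\Oc(x,y)\,\bigl(f(x)-f(y)\bigr)\ge0$. Ties may be resolved arbitrarily.
\end{definition}

\section{Estimation of the gradient direction on a ruler}\label{sec:ruler}

Algorithm~\ref{alg:ruler} finds a sign vector $s$ and then, for each $i$, a number $w_i$ with $f(x+rw_is)\approx f(x+re_i)$.

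\begin{algorithm}[ht]
\caption{Ruler$(x,\delta,\gamma)$.}\label{alg:ruler}
\begin{algorithmic}[1]
\REQUIRE $x\in\R^n$, $0<\delta\le\frac13$, $\gamma>0$. Put $m=\lceil\log_2(3n/\delta)\rceil$, $\eta=2^{-m}$, $r=\frac{\eta\gamma}{2nL}$.
\STATE For all $i$, set $s_i=w_i=\Oc(x+re_i,\,x)$.
\STATE For $j=1,\dots,m$ and all $i$, set $w_i\leftarrow w_i+2^{-j}\,\Oc(x+re_i,\,x+rw_is)$.
\ENSURE $w=(w_1,\dots,w_n)$.
\end{algorithmic}
\end{algorithm}

The algorithm makes $n(m+1)=n\lceil\log_2(6n/\delta)\rceil$ queries. Its output is never zero, because $|w_i-s_i|<1$.

\begin{lemma}\label{lem:ruler}
If $\|\nabla f(x)\|\ge\gamma$, then the output of Algorithm~\ref{alg:ruler} satisfies $\|aw-g(x)\|\le\delta$ for some $a>0$.
\end{lemma}

\begin{proof}
Write $g=g(x)$ and $a=\langle g,s\rangle$, and note that $n\eta\le\delta/3\le1/9$. By \eqref{eq:taylor} and the choice of $r$, the function $F(v)=\frac{f(x+rv)-f(x)}{r\|\nabla f(x)\|}$ satisfies
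\begin{equation}\label{eq:lin}
|F(v)-\langle g,v\rangle|\le\frac{Lr\|v\|^2}{2\gamma}\le\eta\qquad\text{for }v\in[-2,2]^n.
\end{equation}
Since $s_iF(e_i)=|F(e_i)|$, this gives $s_ig_i\ge|g_i|-2\eta$. Hence
\[
\sqrt n\ \ge\ a\ \ge\ \sum_{i}|g_i|-2n\eta\ \ge\ \frac79 .
\]
In particular $|F(e_i)|\le1+\eta\le2a-\eta$, so $F(-2s)\le F(e_i)\le F(2s)$ by \eqref{eq:lin}.

Lines 1 and 2 bisect the interval $[-2,2]$: each query compares $F(e_i)$ with $F(ts)$ at the current midpoint $t$, starting from $t=0$, and $w_i$ becomes the midpoint of the half that is kept. Thus, after round $j=0,1,\dots,m$, where line 1 is round $0$,
\[
F\bigl((w_i-2^{-j})s\bigr)\le F(e_i)\le F\bigl((w_i+2^{-j})s\bigr).
\]
Taking $j=m$ and applying \eqref{eq:lin}, we get $|g_i-aw_i|\le a\eta+2\eta\le3\sqrt n\,\eta$ for every $i$. Therefore $\|g-aw\|\le3n\eta\le\delta$.
\end{proof}

\section{Minimization of quasi-convex functions by comparisons}\label{sec:main}

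We now turn to the problem solved in \cite[Theorem 4.4]{G}.

\begin{problem}\label{prob}
Given the comparison oracle of an $L$-smooth strictly quasi-convex function $f$, a point $x_1$ with $\|x_1-x_*\|\le D$, and $\varepsilon>0$, generate $N=\mathcal{O}(D^2/\varepsilon^2)$ points $x_1,\dots,x_N$ such that $\min_{k\le N}v_f(x_k,x_*)\le\varepsilon$.
\end{problem}

If $\varepsilon\ge D$, then $x_1$ is already a solution, so from now on $\varepsilon<D$.

In \cite{G} it is assumed that $\|x-x_*\|\le D$ and $\|\nabla f(x)\|\ge\gamma$, with $\gamma=\varepsilon$. These bounds are written there for all $x\in\R^n$, where they cannot hold, but they are used only at the iterates. We require less. The first bound is needed only at $x_1$, and the second is replaced, for an arbitrary parameter $\gamma>0$, by
\begin{equation}\label{eq:gamma}
\|\nabla f(x_k)\|\ge\gamma\quad\text{for every }k\le N\text{ with }v_f(x_k,x_*)>\varepsilon .
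\end{equation}
Remark~\ref{rem:gamma} shows that Algorithm~\ref{alg:ngd} satisfies \eqref{eq:gamma} whenever $\gamma$ is small enough.

\begin{algorithm}[ht]
\caption{Normalized gradient descent with a ruler.}\label{alg:ngd}
\begin{algorithmic}[1]
\REQUIRE $x_1\in\R^n$, $0<\varepsilon<D$, $\gamma>0$. Put $N=\lceil4D^2/\varepsilon^2\rceil$.
\FOR{$k=1,\dots,N$}
\STATE $w\leftarrow\mathrm{Ruler}\left(x_k,\frac{\varepsilon}{3D},\gamma\right)$,
\STATE $x_{k+1}=x_k-\frac{\varepsilon}{2}\,w/\|w\|$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next lemma describes a single step.

\begin{lemma}\label{lem:step}
Let $\|x-x_*\|\le D$ and $v_f(x,x_*)>\varepsilon$, and let $\|aw-g(x)\|\le\frac{\varepsilon}{3D}$ for some $a>0$. Then, for every $h>0$,
\[
\Bigl\|x-h\frac{w}{\|w\|}-x_*\Bigr\|^2<\|x-x_*\|^2-h(\varepsilon-h).
\]
\end{lemma}

\begin{proof}
We have $\langle aw,x-x_*\rangle>\varepsilon-\frac{\varepsilon}{3D}\,D=\frac{2\varepsilon}{3}$ and $\|aw\|\le\frac43$. Hence $\langle w/\|w\|,\,x-x_*\rangle>\varepsilon/2$, and it remains to expand the square.
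\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
In the setting of Problem~\ref{prob}, Algorithm~\ref{alg:ngd} makes $N=\lceil4D^2/\varepsilon^2\rceil$ iterations with $n\lceil\log_2(18nD/\varepsilon)\rceil$ queries each, that is,
\[
\mathcal{O}\left(\frac{nD^2}{\varepsilon^2}\log\frac{nD}{\varepsilon}\right)
\]
queries in total. If \eqref{eq:gamma} holds, then $\min_{1\le k\le N}v_f(x_k,x_*)\le\varepsilon$.
\end{theorem}

\begin{proof}
The number of queries is that of Algorithm~\ref{alg:ruler} with $\delta=\varepsilon/(3D)$. Suppose that $v_f(x_k,x_*)>\varepsilon$ for all $k\le N$. By \eqref{eq:gamma}, Lemma~\ref{lem:ruler} applies at each of these points. By induction, Lemma~\ref{lem:step} with $h=\varepsilon/2$ keeps the iterates within distance $D$ of $x_*$ and gives
\[
\|x_{k+1}-x_*\|^2<D^2-k\varepsilon^2/4\qquad(k=1,\dots,N).
\]
For $k=N$ the right-hand side is at most $0$, a contradiction.
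\end{proof}

\begin{remark}\label{rem:gamma}
Every output of Algorithm~\ref{alg:ruler} lies in $(2^{-m}\mathbb{Z}\cap[-2,2])^n$. So the iterates of Algorithm~\ref{alg:ngd} lie in a finite set $X$ that is determined by $x_1,n,D,\varepsilon$ and does not depend on $\gamma$. Let $\gamma_0>0$ be the least nonzero value of $\|\nabla f\|$ on $X$, with $\gamma_0=\infty$ if there is none. Since $v_f$ vanishes at stationary points, \eqref{eq:gamma} holds for every $\gamma\le\gamma_0$. The threshold $\gamma_0$ depends on $f$ and is not computed by the algorithm, but the choice of $\gamma$ has no effect on the number of queries.
\end{remark}

This completes the proof of the complexity bound. Since \cite[Theorem 4.4]{G} is phrased for a particular method, Comparison-AdaNGD, we finish by checking that bracketing and Lemma~\ref{lem:step} cover that method too.

Comparison-AdaNGD takes $N=18D^2/\varepsilon^2$, $\delta=\varepsilon/(2D)$, $\gamma=\varepsilon$, and makes the steps $x_{k+1}=x_k-h_kw/\|w\|$ with $h_k=D/\sqrt{2k}$. Put $\Delta=\delta\gamma/(4n^{3/2})$. To \emph{test} a vector $v$ means to query $\Oc\bigl(x_k+\frac{2\Delta}{L}\frac{v}{\|v\|},\,x_k\bigr)$. The vector $w$ is computed by the routine of \cite{ZL}:
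\begin{enumerate}
\item[(i)] Test each $e_i$, and reverse the $i$-th axis if the answer is $-1$.
\item[(ii)] Start with $j=1$. For $i=2,\dots,n$, test $e_j-e_i$ and replace $j$ by $i$ if the answer is $-1$. Set $w_j=1$ for the final $j$.
\item[(iii)] For each $i\ne j$, start with $[p,q]=[0,1]$ and repeat $\lceil\log_2(\gamma/\Delta)+1\rceil$ times: test $te_j-e_i$ at the midpoint $t$, and set $q=t$ if the answer is $1$ and $p=t$ otherwise.\footnote{The listing in \cite{G} interchanges the two updates. We use the order required by the inequality that the listing states as the outcome of the search.} Let $w_i$ be the final midpoint.
\end{enumerate}
This takes $\mathcal{O}(n\log(nD/\varepsilon))$ queries per iteration.

\begin{theorem}\label{thm:orig}
If the iterates $x_k$, $k\le N$, of Comparison-AdaNGD satisfy $\|x_k-x_*\|\le D$ and \eqref{eq:gamma}, then $\min_{1\le k\le N}v_f(x_k,x_*)\le\varepsilon$.
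\end{theorem}

\begin{proof}
Suppose not. Fix $k\le N$, and put $g=g(x_k)$ and $\beta=\sqrt2\Delta/\gamma$. Every tested vector $v$ has norm at most $\sqrt2$, so by \eqref{eq:taylor} and \eqref{eq:gamma} its answer $\sigma$ satisfies $\sigma\langle g,v\rangle\ge-\beta$. After (i) and (ii), with $a=g_j$, we therefore have
\[
-\beta\le g_i\le a+(n-1)\beta\qquad(i=1,\dots,n).
\]
Since $\max_i|g_i|\ge n^{-1/2}>n\beta$, it follows that $0<a\le1$. The bracket $ap-n\beta\le g_i\le aq+n\beta$ holds at the start of (iii) and is preserved by each test. At the end $q-p\le\beta/2$, so $|g_i-aw_i|\le\frac32n\beta$ for all $i$, and
\[
\|g-aw\|\le\frac32n^{3/2}\beta=\frac{3\sqrt2}{16}\cdot\frac{\varepsilon}{D}<\frac{\varepsilon}{3D}.
\]

Thus Lemma~\ref{lem:step} applies at every step. There are more than $15D^2/\varepsilon^2$ integers $k$ in $[2D^2/\varepsilon^2,\,18D^2/\varepsilon^2]$. For each of them $\varepsilon/6\le h_k\le\varepsilon/2$, so $h_k(\varepsilon-h_k)\ge5\varepsilon^2/36$. Together these consecutive steps lower the squared distance to $x_*$ by more than $D^2$, which is impossible.
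\end{proof}

\end{document}
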